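\documentclass[10pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\pto}{\xrightarrow{p}}

\title{Learning Optimal Instruments in Linear IV Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chen and Lewis (2020) prove that a linear instrumental variable estimator with a machine-learned, split-sample instrument is asymptotically normal, has consistent standard errors, and is efficient when the learned instrument converges to the optimal one. We give a simpler proof under weaker hypotheses. One second-moment display controls every effect of the first stage. One further inequality gives the standard errors and makes the original fourth-moment assumption unnecessary. The original proof quotes the efficiency bound from Chamberlain (1987). We derive it from an explicit least favorable submodel, so that the whole argument rests on textbook probability.
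\end{abstract}

\section{Introduction}

The precision of an instrumental variable (IV) estimate depends on how well the instruments predict the treatment, which makes it attractive to fit the first stage by machine learning. Theorem 1 of Chen, Chen and Lewis (2020), henceforth CCL, justifies this practice. If the instrument is fitted on a separate subsample and has a mean-square limit, at any rate of convergence, then the usual IV asymptotics apply.

CCL's proof has three components. A first lemma replaces the fitted instrument by its limit in the two sums that define the estimator. A second lemma treats the variance estimator. It expands the squared residuals and the outer products of the instruments, and bounds the three resulting remainders with the help of four fourth-moment conditions. Efficiency is then imported from Chamberlain (1987), who obtains the bound by approximating the data distribution with multinomial ones.

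This note replaces the two lemmas with two displays, \eqref{eq:key} and \eqref{eq:score} below. The first is a chain of three expectations, which control the numerator of the estimator, the variance estimate, and the denominator, in that order. The second exploits the $\sqrt N$ rate of the estimator, where CCL's variance lemma uses only its consistency. The rate does the work that the fourth moments did. For efficiency, we tilt the data distribution in the direction of the optimal moment and then shift a very small fraction of the outcomes so that the model holds exactly. This takes the place of the multinomial approximation.

\paragraph{Related Literature.}
The conditioning argument in \eqref{eq:key} is the standard one for sample-splitting (Schick, 1986; Kennedy, 2022, Lemma 1), and CCL use it too. Split-sample optimal instruments are analyzed by Belloni, Chernozhukov and Hansen (2010, Theorem 2) for homoskedastic Gaussian errors, and by Belloni et al.\ (2012) for the lasso.

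For the variance, we compare estimated and true scores in the empirical $L^2$ norm and split the difference into two terms, as in the proof of Theorem 3.2 of Chernozhukov et al.\ (2018). That theorem requires more than two moments of the estimated score and of its derivative. Chernozhukov and Shi (2026) give a short version of the comparison for scores in which the parameter enters additively, so that the derivative causes no difficulty. We handle a derivative that is merely integrable, using a bound on sample maxima familiar from empirical likelihood (Owen, 1990).

Severini and Tripathi (2001) simplify the calculation of efficiency bounds by Hilbert space methods. Tilting by a bounded score is classical (van der Vaart, 1998, Chapter 25), and Hansen (2022) tilts by a truncated regression error. Armstrong and Koles\'ar (2021) construct a least favorable family for finitely many unbounded, unconditional moments. The observation that rare outliers can move a mean almost undetectably goes back to Bahadur and Savage (1956). Our contribution is to combine these devices into a short and complete proof.

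\section{Main theoretical results}

We keep CCL's notation. The observations are i.i.d.\ with law $P$. Each consists of an outcome $Y_i$, treatments $D_i$, instruments $W_i$, and possibly covariates $X_i$. With $T_i\equiv[1,D_i^\top,X_i^\top]^\top$, the model is
\begin{equation}\label{eq:model}
Y_i=T_i^\top\theta+U_i,\qquad \E[U_i\mid W_i]=0.
\end{equation}
We drop the index for a generic observation. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $\sum_i$ runs over the whole sample.

\subsection{No covariates}

CCL state their theorem for $T=[1,D^\top]^\top$. The $N$ observations are divided, independently of the data, into halves $S_1$ and $S_2$. A function $\hat\Upsilon^{(j)}$ with values in $\mathbb R^{\dim\theta}$ is fitted without using $S_j$, and $\hat\Upsilon_i\equiv\hat\Upsilon^{(j)}(W_i)$ for $i\in S_j$. The machine learning split-sample estimator $\hat\theta$ and the components of its variance estimate are
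\begin{equation}\label{eq:est}
\hat G\equiv\frac1N\sum_i\hat\Upsilon_iT_i^\top,\qquad
\hat\theta\equiv\hat G^{-1}\frac1N\sum_i\hat\Upsilon_iY_i,\qquad
\hat\Omega\equiv\frac1N\sum_i(Y_i-T_i^\top\hat\theta)^2\,\hat\Upsilon_i\hat\Upsilon_i^\top,
\end{equation}
with $\hat\theta\equiv0$ if $\hat G$ is singular. Let $m\equiv\E[T\mid W]$ and $\sigma^2\equiv\E[U^2\mid W]$.

\begin{assumption}\label{as}
There is a fixed function $\Upsilon=\Upsilon(W)$ with the following properties.
\begin{enumerate}
\item (Mean-square limit) $\E\|\hat\Upsilon^{(j)}(W)-\Upsilon(W)\|^2\to0$ for $j=1,2$, where $W$ is drawn independently of $\hat\Upsilon^{(j)}$.
\item (Relevance) $\Upsilon T^\top$ is integrable, and its mean $G$ is invertible.
\item (Second moments) $\E\|T\|^2$ and $\Omega\equiv\E[U^2\Upsilon\Upsilon^\top]$ are finite, and $\sigma^2\le M$ a.s.\ for a constant $M>0$.
\item (Optimal limit) $\Upsilon$ is the optimal instrument $m/\sigma^2$. In particular, $\sigma^2>0$ a.s.
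\end{enumerate}
\end{assumption}

This is CCL's Assumption 1 without its moments of order $2+\epsilon$. We omit their Assumption 2, which bounds the fourth moments of $T$, $U$, $\Upsilon$ and $\hat\Upsilon^{(j)}$.

Efficiency has its usual meaning in terms of parametric submodels (Newey, 1990; van der Vaart, 1998, Section 25.3). A \emph{regular path} with velocity $h$ and score $s\in L^2(P)$ is a family of laws $(P_t)_{0\le t<t_0}$, with $P_0=P$ and expectations $\E_t$, such that as $t\downarrow0$:
\begin{enumerate}
\item[(a)] $\E_t[Y-T^\top\theta_t\mid W]=0$ for some $\theta_t=\theta+th+o(t)$;
\item[(b)] $\E_t[Y^2+\|T\|^2]$ stays bounded;
\item[(c)] $\int\bigl(\sqrt{dP_t}-\sqrt{dP}-\tfrac t2s\sqrt{dP}\bigr)^2=o(t^2)$.
\end{enumerate}
Along such a path, the Cram\'er--Rao bound for $c^\top\theta$ is $(c^\top h)^2/\E s^2$. A symmetric matrix $V$ is the \emph{semiparametric efficiency bound} if, for every $c$, the supremum of these ratios over regular paths with $h\ne0$ equals $c^\top Vc$.

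\begin{theorem}\label{thm}
Conditions 1--3 of Assumption \ref{as} imply
\[
\sqrt N(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,V),\qquad
\hat G\pto G,\qquad \hat\Omega\pto\Omega,
\]
where $V\equiv G^{-1}\Omega G^{-\top}$.\footnote{For invertible $\Omega$, this equals $(G^\top\Omega^{-1}G)^{-1}$. In CCL's version of this second expression, $G$ and $G^\top$ are interchanged.} If condition 4 holds as well, then $V$ is the semiparametric efficiency bound.
\end{theorem}

\begin{proof}
Write $\Upsilon_i\equiv\Upsilon(W_i)$ and $\Delta_i\equiv\hat\Upsilon_i-\Upsilon_i$. Given $\hat\Upsilon^{(j)}$, the vectors $\Delta_iU_i$ with $i\in S_j$ are independent, and by \eqref{eq:model} they have mean zero. Hence conditions 1 and 3 give
\begin{equation}\label{eq:key}
\E\Bigl\|\sum_{i\in S_j}\Delta_iU_i\Bigr\|^2
=\E\sum_{i\in S_j}\|\Delta_iU_i\|^2
\le M\,\E\sum_{i\in S_j}\|\Delta_i\|^2=o(N).
\end{equation}
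By Markov's inequality, each of the three quantities under an expectation is $o_p(N)$. As there are only two halves, the same holds with sums over the whole sample.

\emph{Normality.} Let $J_i\equiv\Upsilon_iT_i^\top$ and $\hat J_i\equiv\hat\Upsilon_iT_i^\top$. By Cauchy--Schwarz,
\begin{equation}\label{eq:jac}
\sum_i\|\hat J_i-J_i\|\le\Bigl(\sum_i\|\Delta_i\|^2\sum_i\|T_i\|^2\Bigr)^{1/2}=o_p(N),
\end{equation}
so $\hat G\pto G$ by the law of large numbers. Thus $\hat G$ is invertible with probability tending to one, and on that event $\sqrt N(\hat\theta-\theta)=\hat G^{-1}N^{-1/2}\sum_i(g_i+\Delta_iU_i)$, where $g_i\equiv\Upsilon_iU_i$. The $g_i$ are i.i.d.\ with mean zero and variance $\Omega$, and $\sum_i\Delta_iU_i=o_p(\sqrt N)$. The central limit theorem and Slutsky's lemma give the limit $\mathcal N(0,V)$.

\emph{Variance.} Since $J$ is integrable, $\sum_i\|J_i\|=O_p(N)$ and $\max_i\|J_i\|=o_p(N)$. The latter is the union bound together with $N\,P(\|J\|>\delta N)\to0$ for each $\delta>0$. By \eqref{eq:jac}, both estimates hold for $\hat J_i$ too. The estimated score $\hat g_i\equiv\hat\Upsilon_i(Y_i-T_i^\top\hat\theta)$ equals $g_i+\Delta_iU_i-\hat J_i(\hat\theta-\theta)$, so
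\begin{equation}\label{eq:score}
\sum_i\|\hat g_i-g_i\|^2\le
2\underbrace{\sum_i\|\Delta_iU_i\|^2}_{o_p(N)}
+2\,\underbrace{\|\hat\theta-\theta\|^2}_{O_p(1/N)}\;
\underbrace{\max_i\|\hat J_i\|}_{o_p(N)}\;
\underbrace{\sum_i\|\hat J_i\|}_{O_p(N)}=o_p(N).
\end{equation}
Let $A$ and $\hat A$ be the matrices with columns $g_i/\sqrt N$ and $\hat g_i/\sqrt N$. The law of large numbers gives $AA^\top\pto\Omega$, so $\|A\|=O_p(1)$, while \eqref{eq:score} says that $\|\hat A-A\|\pto0$. Therefore $\hat\Omega=\hat A\hat A^\top\pto\Omega$.

\emph{Efficiency.} Under condition 4, conditioning on $W$ gives $G=\Omega=\E[mm^\top/\sigma^2]$. Thus $G$ is positive definite and $V=G^{-1}$, which is Chamberlain's formula for the bound. Lemma \ref{lem} in the appendix verifies that formula directly: the least Fisher information $\E s^2$ at velocity $h$ is $h^\top Gh$. The supremum of the Cram\'er--Rao bounds is therefore $\sup_{h\neq0}(c^\top h)^2/h^\top Gh=c^\top G^{-1}c$.
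\end{proof}

\subsection{Exogenous covariates}

CCL also apply their theorem with covariates. In Assumption \ref{as}, the instruments are then functions of $(W,X)$, and the variance bound is conditional on $(W,X)$. If $\E[U\mid W,X]=0$, all of Theorem \ref{thm} applies with $(W,X)$ in the role of $W$.

Their preferred specification assumes only $\E[U\mid W]=0$ and $\E[XU]=0$, and fits instruments of the form $\hat a(W)+\hat LX$. The normality and variance steps need exogeneity only to center $g_i$ and $\Delta_iU_i$, and both remain centered. Indeed, the form of the instrument gives $\E[\hat\Upsilon_iU_i\mid\hat\Upsilon^{(j)}]=0$ for $i\in S_j$, so
\[
\E[\Delta_iU_i\mid\hat\Upsilon^{(j)}]=-\E[\Upsilon U].
\]
The right side does not depend on $N$, and its norm is at most $(M\,\E\|\Delta_i\|^2)^{1/2}\to0$. Both sides therefore vanish, and the three limits in Theorem \ref{thm} follow as before. In particular, $\hat\theta$ has the same limit law as the infeasible estimator that uses $\Upsilon$. The optimal $\Upsilon$ for this weaker model is given by Chamberlain (1992). That result lies outside CCL's Theorem 1, and we do not rederive it.

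\section{Discussion}

\paragraph{Why fourth moments are not needed.}
Expanding $\hat\Omega$ produces averages of products of four variables, and fourth moments are the natural way to keep those averages bounded. But they need not be bounded. In \eqref{eq:score}, the average $N^{-1}\sum_i\|\hat J_i\|^2$ is multiplied by $\|\hat\theta-\theta\|^2=O_p(1/N)$. It only has to be $o_p(N)$, and for this the existence of $G$, together with \eqref{eq:jac}, is enough. The conditions that give normality thus also validate the usual standard errors. For example, Student $t$ errors with three degrees of freedom are allowed, although CCL's Assumption 2 excludes them.

\paragraph{Why the submodel is simple.}
A path must satisfy the moment restriction exactly, at almost every value of $W$. Achieving this by a tilt alone means solving an equation for each such value while keeping the density nonnegative, which can be impossible when $m$ is unbounded. We let the tilt miss by $o(t)$ and remove the error on an event of probability $o(t^2)$. An event that rare does not affect the score. The resulting laws need not be absolutely continuous with respect to $P$, which the standard definition (c) permits.

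\paragraph{More folds.}
Display \eqref{eq:key} concerns one fold at a time, and the proof never uses the joint law of the fitted functions. It applies unchanged to any fixed number of folds.

\section{Conclusion}

Asymptotic normality and consistent standard errors for the split-sample IV estimator follow from one second-moment calculation and the integrability of $\Upsilon T^\top$. When the limiting instrument is optimal, an explicit path shows that the limiting variance is the efficiency bound. None of the three conclusions requires the higher moments in the original statement.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12, 77--108.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
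\item Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80, 2369--2429.
\item Belloni, A., Chernozhukov, V. and Hansen, C. (2010). LASSO methods for Gaussian instrumental variables models. arXiv:1012.1297.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{Journal of Business \& Economic Statistics}, 10, 20--26.
\item Chen, J., Chen, D. L. and Lewis, G. (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158. Numbering follows the version of June 2021.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
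\item Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\item Hansen, B. E. (2022). A modern Gauss--Markov theorem. \emph{Econometrica}, 90, 1283--1294.
\item Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469.
\item Newey, W. K. (1990). Semiparametric efficiency bounds. \emph{Journal of Applied Econometrics}, 5, 99--135.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics}, 18, 90--120.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics}, 14, 1139--1151.
\item Severini, T. A. and Tripathi, G. (2001). A simplified approach to computing efficiency bounds in semiparametric models. \emph{Journal of Econometrics}, 102, 23--66.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
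\end{list}}

\appendix
\section{Technical lemma and proof}

The lemma below replaces CCL's citation of Chamberlain (1987). A reader who accepts that citation needs nothing beyond the main text.

\begin{lemma}\label{lem}
Under conditions 2--4 of Assumption \ref{as}, the minimum of $\E s^2$ over regular paths with velocity $h$ is $h^\top Gh$.
\end{lemma}

\begin{proof}
Let $s^\star\equiv h^\top\Upsilon U$. Since $\Upsilon=m/\sigma^2$ and $\Omega=G$,
\[
\E[s^\star\mid W]=0,\qquad \E[Us^\star\mid W]=m^\top h,\qquad \|s^\star\|_2^2=h^\top Gh.
\]

\emph{A path with score $s^\star$.} For small $t>0$, let $s_t$ be $s^\star\mathbf 1\{|s^\star|\le t^{-1/2}\}$ minus its conditional mean given $W$. Then $|s_t|\le2t^{-1/2}$ and $\|s_t-s^\star\|_2\to0$. The tilt $dQ_t\equiv(1+ts_t)\,dP$ is a probability law under which $W$ keeps its distribution. It satisfies (c) with score $s^\star$, because $ts_t\to0$ uniformly and so
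\[
\frac{\sqrt{1+ts_t}-1}{t}=\frac{s_t}{1+\sqrt{1+ts_t}}\to\frac{s^\star}2\quad\text{in }L^2(P).
\]
Under $Q_t$, the conditional mean of $Y-T^\top(\theta+th)$ given $W$ is
\[
r_t(W)\equiv\E[(1+ts_t)(U-tT^\top h)\mid W]
=t\,\E[U(s_t-s^\star)\mid W]-t^2\,\E[s_tT^\top h\mid W].
\]
By conditional Cauchy--Schwarz,
\[
\|r_t\|_2\le t\sqrt M\,\|s_t-s^\star\|_2+2t^{3/2}\|T^\top h\|_2=o(t).
\]
Put $\varepsilon_t\equiv t\|r_t\|_2+t^3$, which is positive and $o(t^2)$. Define $P_t$ by drawing $(Y,D,W)$ from $Q_t$ and then, on an independent event of probability $\varepsilon_t$, subtracting $r_t(W)/\varepsilon_t$ from $Y$.

The amount subtracted has conditional mean $r_t(W)$, so (a) holds with $\theta_t=\theta+th$. Its second moment is $\|r_t\|_2^2/\varepsilon_t\le\|r_t\|_2/t\to0$, and $Q_t\le2P$, so (b) holds. Finally,
\[
\int\bigl(\sqrt{dP_t}-\sqrt{dQ_t}\bigr)^2\le\int|dP_t-dQ_t|\le2\varepsilon_t=o(t^2),
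\]
so $P_t$ inherits (c), with score $s^\star$, from $Q_t$.

\emph{No path has less information.} Take any regular path with velocity $h$ and score $s$. Along a sequence $t\downarrow0$, let $p_t$ and $p$ be densities of $P_t$ and $P$ with respect to a common measure $\nu$. By (c), we may pass to a subsequence on which $p_t\to p$ a.e. For bounded $f=f(W)$, put $F_t\equiv f\cdot(Y-T^\top\theta_t)$. By (a) and \eqref{eq:model},
\[
\E[fT^\top]\,\frac{\theta_t-\theta}t=\frac{\E_tF_t-\E F_t}t
=\int F_t\bigl(\sqrt{p_t}+\sqrt p\bigr)\cdot\frac{\sqrt{p_t}-\sqrt p}t\,d\nu.
\]
The first factor in the integral is bounded in $L^2(\nu)$ by (b) and converges a.e.\ to $2fU\sqrt p$, so it converges weakly to that limit. The second converges in norm to $s\sqrt p/2$ by (c). Hence $\E[fT^\top]h=\E[fUs]$. Take $f=h^\top\Upsilon\,\mathbf 1\{\|\Upsilon\|\le K\}$ and let $K\to\infty$. Dominated convergence and Cauchy--Schwarz give
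\[
h^\top Gh=\E[s^\star s]\le(h^\top Gh)^{1/2}\|s\|_2,
\]
and so $\E s^2\ge h^\top Gh$.
\end{proof}

\end{document}
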